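\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Fer}{\mathsf{Fer}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\cw}{\mathsf{m}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Vertex Sample Complexity of Magnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The magnetization is the order parameter of the Ising model. How many vertices of a massive dense model must one inspect in order to estimate it?

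Jain, Koehler and Mossel showed that no constant number suffices if the external field is prescribed exactly. If the field may be shifted by at most $\nu$, they obtain error $\eps$ from polynomially many vertices by differencing estimates of the free energy. We determine how far this result can be improved.

Suppose that the interactions have strength at most $\beta/n$ for a fixed $\beta>1$, and that $\nu\le\eps$. We prove that the vertex sample complexity is $\Theta(\eps^{-2}\nu^{-2})$ for general models, so that differencing is optimal there. For ferromagnets with arbitrary fields it is $\Theta(\nu^{-2})$. For ferromagnets with nonnegative fields it is $\Theta(\min\{\eps^{-1}\nu^{-1},\eps^{-4}\})$, which stays bounded as $\nu\to0$. For $\beta<1$, all three are $\Theta(\eps^{-2})$.

The lower bounds hold for all adaptive algorithms. We also find the exact order of the dependence on $\beta$ in the first two cases, and find it up to logarithmic factors in the third case when $\nu\le\eps^3$.
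\end{abstract}

\section{Introduction}

A principal reason to approximate the free energy of a spin system is that its derivatives are the quantities one observes. Let $A$ be a real symmetric $n\times n$ matrix with zero diagonal, and let $h\in\R^n$. The \emph{Ising model} $(A,h)$, with its field shifted by $t\in\R$, is the distribution
\[
P_t[X=x]:=\frac1{Z_t}\exp\Big(\frac1{2n}\sum_{i,j}A_{ij}x_ix_j+\sum_i(h_i+t)x_i\Big),\qquad x\in\{\pm1\}^n.
\]
We write $f(t):=\frac1n\log Z_t-\log2$ for its normalized \emph{free energy}. This function is convex, and its derivative is the \emph{magnetization}
\[
M(t):=f'(t)=\frac1n\sum_i\E_{P_t}[X_i].
\]

Jain, Koehler and Mossel \cite{JKM}, building on \cite{AFKK,BCLSV}, proved that when $A$ has bounded entries, $f$ can be estimated within $\eps$ from $\tilde O(\eps^{-8})$ random vertices. They then applied this to the magnetization \cite[Appendix A]{JKM}. They observed that $M(0)$ cannot be estimated from a sample of constant size, because at low temperature a field on a single hidden vertex can change it by a constant. However, free energies accurate to $\eps\nu$ yield an $O(\eps)$-approximation to $M(t)$ for \emph{some} $|t|\le\nu$. This costs $\tilde O((\eps\nu)^{-8})$ vertices.

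For optimal \emph{values}, the right sampling rate is now known. Bender and Krauthgamer \cite{BK} and Bei and Wu \cite{BW} showed that $\Theta(\eps^{-2})$ vertices are necessary and sufficient for dense MAX-CUT, and \cite{BW} treats general multilinear objectives. This suggests a bound of $O((\eps\nu)^{-2})$ for the magnetization. It does not tell us whether the loss from numerical differentiation is real. We are not aware of any earlier lower bound for the problem with $\nu>0$, or of any sampling guarantee better than differencing.

\subsection{The vertex sample complexity: main results}

We consider three nested classes of models:
\begin{itemize}
\item $\All_\beta$, the models with $|A_{ij}|\le\beta$ and arbitrary fields;
\item $\Fer_\beta$, the ferromagnets, with $0\le A_{ij}\le\beta$ and arbitrary fields;
\item $\Pos_\beta$, the models in $\Fer_\beta$ with $h_i\ge0$ for all $i$.
\end{itemize}
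An algorithm inspects vertices one at a time, adaptively and using randomness. It learns the field at each inspected vertex and the interaction between any two inspected vertices. We do not restrict its running time.

\begin{defn}
An \emph{$(\eps,\nu)$-estimate} is a number within $\eps$ of $M(t)$ for some $|t|\le\nu$. Equivalently, it is a point of $[M(-\nu)-\eps,\,M(\nu)+\eps]$. The \emph{vertex sample complexity} $q(\mathcal C;\eps,\nu)$ of a class $\mathcal C$ is the least $q$ such that, for all large $n$, some algorithm inspecting at most $q$ vertices returns an $(\eps,\nu)$-estimate with probability at least $2/3$ on every $n$-vertex model in $\mathcal C$.
\end{defn}

Our main result determines this quantity for all three classes.

\begin{theorem}\label{thm:main}
Fix $\beta>1$. For all sufficiently small $\eps$ and all $0<\nu\le\eps$,
\begin{align*}
q(\All_\beta;\eps,\nu)&=\Theta\big(\eps^{-2}\nu^{-2}\big),\\
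q(\Fer_\beta;\eps,\nu)&=\Theta\big(\nu^{-2}\big),\\
q(\Pos_\beta;\eps,\nu)&=\Theta\big(\min\{\eps^{-1}\nu^{-1},\,\eps^{-4}\}\big).
\end{align*}
If instead $\beta<1$ is fixed, then all three are $\Theta(\eps^{-2})$.
\end{theorem}

For instance, at $\nu=\eps$ a general model requires order $\eps^{-4}$ vertices. A ferromagnet requires only order $\eps^{-2}$, the cost of estimating a single average, even at a phase transition. The next theorem makes the dependence of the upper bounds on $\beta$ explicit. Throughout, $\Lambda:=\min\{\beta,1/\eps\}$, and $C$ denotes an absolute constant which may change from line to line.

\begin{theorem}\label{thm:upper}
Let $\beta\ge1$, $\eps\in(0,1)$ and $\nu>0$. Then:
\begin{enumerate}
\item[(a)] $q(\All_\beta;\eps,\nu)\le C\big(\eps^{-2}+\beta^2\eps^{-2}\nu^{-2}\big)$;
\item[(b)] $q(\Fer_\beta;\eps,\nu)\le C\big(\eps^{-2}+\beta^2\nu^{-2}\log(2\Lambda)\big)$;
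\item[(c)] $q(\Pos_\beta;\eps,\nu)\le C\big(\eps^{-2}+\beta\min\{\eps^{-1}\nu^{-1},\eps^{-4}\}\big)$.
\end{enumerate}
The algorithms use a uniformly random sample, and are correct once $n\ge(C\beta/(\eps\nu))^3$.
\end{theorem}

Part (a) is differencing combined with an adaptation of \cite{BK}, and we do not regard it as essentially new. Our contributions are parts (b) and (c) and the following lower bounds.

\begin{theorem}\label{thm:lower}
For every $\beta_0>1$ there is $c>0$ such that the following hold for all $\beta\ge\beta_0$, $0<\eps\le c$ and $\nu>0$.
\begin{enumerate}
\item[(a)] If $\nu\le\beta\eps$, then $q(\All_\beta;\eps,\nu)\ge c\beta^2\eps^{-2}\nu^{-2}$.
\item[(b)] If $\nu\le\beta\eps$, then $q(\Fer_\beta;\eps,\nu)\ge c\beta^2\nu^{-2}\log(2\Lambda)$.
\item[(c)] If $\nu\le\eps$, then $q(\Pos_\beta;\eps,\nu)\ge c\min\{\eps^{-1}\nu^{-1},\eps^{-4}\}$.
\item[(d)] If $\nu\le\eps^3$ and $\eps\le c/\log(2\beta)$, then $q(\Pos_\beta;\eps,\nu)\ge c\beta\eps^{-4}/\log^3(2\beta)$.
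\end{enumerate}
\end{theorem}

Thus parts (a) and (b) are tight in all three parameters, including the logarithm, at arbitrarily low temperature. We leave open the critical case $\beta=1$, the logarithmic gap in (d), and the dependence on $\beta$ for $\Pos_\beta$ when $\nu\gg\eps^3$.

\subsection{Examples}

The three rates come from three kinds of phase transition. We describe them informally here; the proofs are in Section~\ref{sec:lower}.

\begin{example}[A large jump]
Consider a low-temperature Curie--Weiss model whose fields take two small opposite values. The magnetization jumps when the average field crosses zero. Locating the jump within $\nu$ amounts to estimating a proportion within $O(\nu)$, which takes order $\nu^{-2}$ samples.
\end{example}

\begin{example}[A small jump between distant phases]
In the previous example, reverse the sign convention on a $(1-\eps)/2$ fraction of the spins. The result is a model of Mattis type \cite{Mattis}. Its two phases still differ at every vertex, but their magnetizations differ by only $O(\eps)$. A shift of $\nu$ now changes their relative free energy by $O(\eps\nu)$, so deciding between them takes order $(\eps\nu)^{-2}$ samples.
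\end{example}

\begin{example}[A critical point]
Take a clique on $(1+\theta)n/\beta$ vertices, leave the other vertices isolated, and apply a tiny positive field. The magnetization is of order $\sqrt{\theta_+}$. To estimate it within $\eps$ one must distinguish $\theta=0$ from $\theta\approx\eps^2$, which takes order $\eps^{-4}$ samples.
\end{example}

\subsection{Application to magnetization at a prescribed field}

The bound for $\Pos_\beta$ stays finite as $\nu\to0$. This lets us remove the shift altogether when the field is positive, however weak it is.

\begin{corollary}\label{cor:exact}
Let $\beta\ge1$ and $h_0>0$. For models in $\Pos_\beta$ with all $h_i\ge h_0$ and $n\ge n_0(\beta,\eps,h_0)$, one can estimate $M(0)$ within $\eps$, with probability at least $2/3$, from $C\beta\eps^{-4}$ vertices. For $\beta,\eps$ as in Theorem~\ref{thm:lower}(d), any sample size which works for all $h_0>0$ is at least $c\beta\eps^{-4}/\log^3(2\beta)$.
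\end{corollary}

In this sense the \emph{spontaneous} magnetization, defined by letting first $n\to\infty$ and then $h_0\to0$, has vertex sample complexity $\Theta(\eps^{-4})$ at every fixed $\beta>1$. This is consistent with the obstruction in \cite{JKM}, where the field on the clique has average $O(1/n)$.

\subsection{The mean-field approximation and the hindsight gain}\label{sec:mf}

Let $Q=(v_1,\dots,v_q)$ consist of $q\ge2$ independent uniform vertices. For $w\in\R^n$ and $u\in\R^q$, write $\av{w}:=\frac1n\sum_iw_i$ and $\av{u}_Q:=\frac1q\sum_ku_k$, and define $Tw,T_Qu\in\R^n$ by
\[
(Tw)_i:=\frac1n\sum_jA_{ij}w_j,\qquad (T_Qu)_i:=\frac1q\sum_kA_{iv_k}u_k.
\]
Products and functions of vectors are taken coordinatewise. A vector $w\in\R^n$ is also viewed as the vector $(w_{v_k})_k\in\R^q$. Let $I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. The mean-field objectives of the model and of the sample are
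\[
\Phi_t(x):=\big\langle\tfrac12x\,Tx+(h+t)x-I(x)\big\rangle,\qquad
\Phi^Q_t(x):=\big\langle\tfrac12x\,T_Qx+(h+t)x-I(x)\big\rangle_Q,
\]
defined on $[-1,1]^n$ and $[-1,1]^q$ respectively. Let $m^t$ be a fixed maximizer of $\Phi_t$, let $\phi(t):=\Phi_t(m^t)$, and let $x^t$ be any maximizer of $\Phi_t^Q$. Each of our algorithms outputs $\av{x^t}_Q$ for a suitable $t$.

Borrowing a term from \cite{BW}, we call
\[
R(t):=\Phi_t^Q(x^t)-\Phi_t^Q(m^t)\ge0
\]
the \emph{hindsight gain}. It is quadratically smaller for ferromagnets in a positive field than the general bound.

\begin{theorem}\label{thm:gain}
Let $\beta\ge1$.
\begin{enumerate}
\item[(a)] For models in $\All_\beta$ and all $t$, we have $\E R(t)\le C\beta/\sqrt q$.
\item[(b)] For models in $\Pos_\beta$ and all $t>0$, we have $\E R(t)\le76\beta/q$.
\end{enumerate}
\end{theorem}

\subsection{Connection to approximate counting}

The same three classes are familiar from approximate counting on general graphs. Approximating the magnetization of an antiferromagnet is NP-hard \cite{GSV}. Approximating the partition function of a ferromagnet with arbitrary fields is equivalent to approximately counting independent sets in bipartite graphs \cite{GJ}. Ferromagnets with nonnegative fields admit an FPRAS \cite{JS,GJ}. For this last class, Koehler \cite{Koehler} used concavity to prove that mean-field iteration converges quickly, and Brennecke and von Soosten \cite{BS} bounded the error in the mean-field equations. These works concern the full model. Theorem~\ref{thm:main} separates the three classes unconditionally, by the amount of the model that must be seen.

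\subsection{Overview of the techniques}

By convexity, the error in the magnetization is controlled by $R/\nu$. Hence Theorem~\ref{thm:gain} gives the rates $(\eps\nu)^{-2}$ and $(\eps\nu)^{-1}$. To prove its first part, we transfer a deviation from $m^t$ on the sample to a deviation on the whole model. The minimax and ghost sample scheme for such transfers is due to Bender and Krauthgamer \cite{BK}; a related comparison appears in \cite{BW}. Our version in Section~\ref{sec:transfer} incurs no loss at all in relative entropy, and controls the local fields in $L^p$.

These two features are what we need for $\Fer_\beta$, where the bound $R/\nu$ is too weak. The lattice argument of Topkis \cite{Topkis} shows that if the sample overshoots, then it does so through a nonnegative deviation. If this deviation has mass $\rho$, the shift of the field charges it order $\nu\rho$. Our transfer shows that sampling can reward it by only $O(\rho\beta\sqrt{\log(2\Lambda)/q})$. The factor $\rho$ cancels, which removes the factor $\eps^{-2}$.

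For $\Pos_\beta$, we use the fact that the objective is strongly concave in the \emph{squares} of the coordinates. This is a discrete form of the hidden convexity used for sublinear elliptic equations \cite{BO,DS}. In Section~\ref{sec:pos} we derive a weighted stability inequality whose weights match the effect of deleting a vertex. A leave-one-out argument then gives the rate $1/q$.

The lower bounds reduce to testing the distribution of vertex types. The logarithm in (b) comes from hiding a jump in one of many cliques. Part (d) uses many nearly critical cliques and the moment-matching method of \cite{LNS,CL}.

\section{Preliminaries}

We write $\|w\|_p:=\av{|w|^p}^{1/p}$ and $\|u\|_{p,Q}:=\av{|u|^p}_Q^{1/p}$, and let $p'$ be the exponent conjugate to $p$. Since $A$ is symmetric, $T$ and $T_Q$ are self-adjoint for $\av{\cdot}$ and $\av{\cdot}_Q$ respectively, and
\begin{equation}\label{eq:adjoint}
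\av{u\,Tw}_Q=\av{w\,T_Qu}.
\end{equation}
Since $I'=\artanh$ is infinite at $\pm1$, maximizers are interior and satisfy
\begin{equation}\label{eq:stationary}
\artanh m^t=Tm^t+h+t,\qquad \artanh x^t=T_Qx^t+h+t.
\end{equation}

The following is a form of the mean-field bound of Jain, Koehler and Risteski \cite{JKR}. We recall the argument in Appendix~\ref{app:mf}, to show that it is uniform in the fields.

\begin{lemma}\label{lem:mf}
For models in $\All_\beta$ and all $t$, we have $0\le f(t)-\phi(t)\le\delta_n:=2(1+\beta)n^{-1/3}$.
\end{lemma}

The next lemma converts these estimates into bounds on magnetizations.

\begin{lemma}\label{lem:convex}
For all $t\in\R$ and $s>0$,
\begin{gather}
M(t-s)-\delta_n/s\le\av{m^t}\le M(t+s)+\delta_n/s,\label{eq:convex1}\\
\av{m^{t-s}}_Q-R(t-s)/s\le\av{x^t}_Q\le\av{m^{t+s}}_Q+R(t+s)/s.\label{eq:convex2}
\end{gather}
\end{lemma}
\begin{proof}
We have $sM(t+s)\ge f(t+s)-f(t)\ge\Phi_{t+s}(m^t)-\Phi_t(m^t)-\delta_n=s\av{m^t}-\delta_n$. Since $x^t$ maximizes $\Phi^Q_t$, we also have
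\[
R(t+s)\ge\Phi^Q_{t+s}(x^t)-\Phi^Q_{t+s}(m^{t+s})\ge s\av{x^t-m^{t+s}}_Q.
\]
Replacing $s$ by $-s$ in these inequalities gives the lower bounds.
\end{proof}

Finally, fix $m\in[-1,1]^n$ and let $\xi:=T_Qm-Tm$. Given $v_k$, the quantity $q\xi_{v_k}$ is a sum of $q-1$ independent centered terms bounded by $2\beta$ and one term bounded by $\beta$. Integrating Hoeffding's inequality and then applying Jensen's inequality gives
\begin{equation}\label{eq:noise}
\E\|\xi\|_{p,Q}\le C\beta\sqrt{p/q}\qquad(p\ge1).
\end{equation}

\section{Transferring deviations from the sample}\label{sec:transfer}

In this section the model lies in $\All_\beta$. Given $m\in(-1,1)^n$, let $a:=\artanh m$ and define the relative entropy
\[
D_i(s):=I(m_i+s)-I(m_i)-a_is,\qquad -1-m_i\le s\le1-m_i.
\]
This function is convex, vanishes at $0$, and is at least $s^2/2$ because $I''\ge1$. We write $D(w)$ for $(D_i(w_i))_i$, and similarly on the sample.

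\begin{lemma}\label{lem:transfer}
Fix $m\in(-1,1)^n$ and $p\ge2$. There is a random variable $\Delta=\Delta(Q)\ge0$ with $\E\Delta\le C/\sqrt q$ such that the following holds. For every $u\in\R^q$ with $0\le u\le1-m$, there is $w\in\R^n$ with $0\le w\le1-m$ satisfying $\av{D(w)}\le\av{D(u)}_Q$ and
\begin{equation}\label{eq:transfer}
|\av{u}_Q-\av{w}|+\frac{\|T_Qu-Tw\|_p+\|T_Qu-Tw\|_{p,Q}}{\beta\sqrt p}\le\Delta.
\end{equation}
\end{lemma}
\begin{proof}
Consider the convex set
\[
\mathcal Z:=\Big\{c\mathbf 1+\frac{Tw'+T_Qu'}{\beta\sqrt p}\;:\;|c|\le1,\ \|w'\|_{p'}\le1,\ \|u'\|_{p',Q}\le1\Big\}\subset\R^n.
\]
By self-adjointness and \eqref{eq:adjoint}, the left side of \eqref{eq:transfer} equals $\max_{z\in\mathcal Z}(\av{uz}_Q-\av{wz})$. For $y\in\R$ and $\lambda>0$, let
\begin{equation}\label{eq:psi}
\psi_i(y,\lambda):=\max_{0\le s\le1-m_i}\big(ys-\lambda D_i(s)\big)=\int_0^{y_+}\big(\tanh(a_i+r/\lambda)-m_i\big)\,dr.
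\end{equation}
The second expression holds because the maximizer is $s=\tanh(a_i+y_+/\lambda)-m_i$. Define
\[
\Delta:=\sup_{z\in\mathcal Z,\,\lambda>0}\big(\av{\psi(z,\lambda)}_Q-\av{\psi(z,\lambda)}\big),
\]
which is nonnegative since $0\in\mathcal Z$. The expression in square brackets below is convex and continuous in $w$, which ranges over a compact box, and is affine in $(z,\lambda)$. So Sion's minimax theorem \cite{Sion} gives
\[
\min_w\sup_{z,\lambda}\Big[\av{uz-\lambda D(u)}_Q-\av{wz-\lambda D(w)}\Big]
=\sup_{z,\lambda}\Big(\av{uz-\lambda D(u)}_Q-\av{\psi(z,\lambda)}\Big)\le\Delta.
\]
Take a minimizing $w$. Letting $\lambda\to\infty$ gives $\av{D(w)}\le\av{D(u)}_Q$, and letting $\lambda\to0$ gives \eqref{eq:transfer}.

It remains to bound $\E\Delta$. Draw a second independent sample $v_{q+1},\dots,v_{2q}$. Enlarge $\mathcal Z$ to $\mathcal Z^*$ by replacing $T_Qu'$ with $\frac1q\sum_{k\le2q}A_{\cdot v_k}u'_k$, where $\frac1q\sum_{k\le2q}|u'_k|^{p'}\le1$. Every $z\in\mathcal Z^*$ has $|z_i|\le1+(1+\sqrt2)/\sqrt2\le3$. Moreover, $\mathcal Z^*$ is unchanged by the swaps $v_k\leftrightarrow v_{q+k}$. Jensen's inequality and symmetrization therefore give
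\[
\E\Delta\le\E\sup_{z\in\mathcal Z^*,\lambda}\frac1q\sum_{k\le q}\big(\psi_{v_k}(z_{v_k},\lambda)-\psi_{v_{q+k}}(z_{v_{q+k}},\lambda)\big)
\le\sqrt{2\pi}\,\E\sup_{z\in\mathcal Z^*,\lambda}\av{\gamma\,\psi(z,\lambda)}_Q.
\]
Here $\gamma\in\R^q$ is a standard Gaussian vector, which replaces the random signs at the cost of a factor $\sqrt{\pi/2}$.

Condition on both samples, and put $\theta_i(\lambda):=\psi_i(3,\lambda)\in[0,6]$. The integrand in \eqref{eq:psi} lies in $[0,2]$ and decreases in $\lambda$. Hence, for $|y|,|y'|\le3$,
\[
|\psi_i(y,\lambda)-\psi_i(y',\lambda')|^2\le8|y-y'|^2+2|\theta_i(\lambda)-\theta_i(\lambda')|^2.
\]
All the $\theta_i$ decrease in $\lambda$, so $\|\theta(\lambda)-\theta(\lambda')\|_{2,Q}^2\le6\,|\av{\theta(\lambda)}_Q-\av{\theta(\lambda')}_Q|$. Thus the increments of the Gaussian process $\av{\gamma\,\psi(z,\lambda)}_Q$ have variance at most those of
\[
\sqrt8\,\av{\gamma z}_Q+\sqrt{12/q}\;B\big(\av{\theta(\lambda)}_Q\big),
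\]
where $B$ is an independent Brownian motion on $[0,6]$. By the Sudakov--Fernique inequality, the latter process has the larger expected supremum. Its Brownian part contributes at most $C/\sqrt q$. For the other part,
\[
\sup_{z\in\mathcal Z^*}\av{\gamma z}_Q=|\av{\gamma}_Q|+\frac1{\beta\sqrt p}\bigg(\|T_Q\gamma\|_p+\Big(\frac1q\sum_{k\le2q}|(T_Q\gamma)_{v_k}|^p\Big)^{1/p}\bigg).
\]
Each coordinate of $T_Q\gamma$ is a centered Gaussian with variance at most $\beta^2/q$, so its $p$th absolute moment is at most $(\beta\sqrt{p/q})^p$. By Jensen's inequality, the last display has expectation at most $4/\sqrt q$.
\end{proof}

We now take $m=m^t$ and $\xi=T_Qm-Tm$. Let $u\in\R^q$ and $w\in\R^n$ be such that $m+u$ and $m+w$ have coordinates in $[-1,1]$. Expanding and using \eqref{eq:stationary},
\begin{align}
\Phi^Q_t(m+u)-\Phi^Q_t(m)&=\tfrac12\av{u\,T_Qu}_Q+\av{u\xi}_Q-\av{D(u)}_Q,\label{eq:expand}\\
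0\ge\Phi_t(m+w)-\Phi_t(m)&=\tfrac12\av{w\,Tw}-\av{D(w)}.\notag
\end{align}
Subtract these and use \eqref{eq:adjoint}. Whenever $\av{D(w)}\le\av{D(u)}_Q$, we obtain
\begin{equation}\label{eq:compare}
\Phi^Q_t(m+u)-\Phi^Q_t(m)\le\av{u\xi}_Q+\tfrac12\av{u\,(T_Qu-Tw)}_Q+\tfrac12\av{w\,(T_Qu-Tw)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(a)]
Split $u:=x^t-m$ into its positive and negative parts, $u=u_+-u_-$. Apply Lemma~\ref{lem:transfer} with $p=2$ to $(m,u_+)$ and to $(-m,u_-)$, obtaining $w^1,\Delta_1$ and $w^2,\Delta_2$. Since $I$ is even, the relative entropy associated with $-m$ is $s\mapsto D_i(-s)$. The vector $w:=w^1-w^2$ lies between $-w^2$ and $w^1$, so $D(w)\le D(w^1)+D(-w^2)$. Hence
\[
\av{D(w)}\le\av{D(u_+)+D(-u_-)}_Q=\av{D(u)}_Q.
\]
As $|u|,|w|\le2$, inequality \eqref{eq:compare} gives $R(t)\le2\|\xi\|_{2,Q}+\sqrt2\beta(\Delta_1+\Delta_2)$. Now take expectations and use \eqref{eq:noise}.
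\end{proof}

\section{Ferromagnets in a positive field}\label{sec:pos}

We will use the power series
\[
I(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad g(x):=\frac{\artanh x}{x}=\sum_{k\ge1}\frac{x^{2k-2}}{2k-1}.
\]
The following deterministic lemma says that the maximizer is stable, with constants that do not deteriorate at a critical point.

\begin{lemma}\label{lem:stable}
Let $J$ be a symmetric $r\times r$ matrix with nonnegative entries, and let $h\in(0,\infty)^r$. Put $U(x):=\frac12x^TJx$ and $\Psi(x):=U(x)+\sum_i(h_ix_i-I(x_i))$. Let $y$ maximize $\Psi$ on $[-1,1]^r$. Then $y\in(0,1)^r$, and $b_i:=(Jy)_i/y_i$ satisfies $b_i\le\min\{g(y_i),1+(Jy)_i\}$. Moreover, let $x\in[0,1]^r$, $\Gamma:=\Psi(y)-\Psi(x)$ and $\kappa_i:=\sum_jJ_{ij}y_j^2$. Then:
\begin{enumerate}
\item[(i)] $U(x)-U(y)\le\frac12\sum_ib_i(x_i^2-y_i^2)$;
\item[(ii)] $\sum_ig(y_i)(x_i^2-y_i^2)^2\le12\Gamma$;
\item[(iii)] $\sum_i\kappa_i(x_i-y_i)^2\le12\Gamma$.
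\end{enumerate}
\end{lemma}
\begin{proof}
If $y$ had a negative coordinate, we would have $\Psi(|y|)>\Psi(y)$. So $y\ge0$, and stationarity gives $y=\tanh(Jy+h)>0$. In particular $g(y_i)=b_i+h_i/y_i\ge b_i$. The other bound on $b_i$ follows from $\tanh s\ge s/(1+s)$ for $s\ge0$.

Expanding the square shows that
\[
U(x)-U(y)=\frac12\sum_ib_i(x_i^2-y_i^2)-\mathcal E,\qquad
\mathcal E:=\frac14\sum_{i,j}J_{ij}\frac{(x_iy_j-x_jy_i)^2}{y_iy_j}\ge0,
\]
which proves (i). Since $x_i-y_i\le(x_i^2-y_i^2)/(2y_i)$, it follows that
\[
\Gamma\ge\mathcal E+\sum_i\Big[I(x_i)-I(y_i)-\tfrac12g(y_i)(x_i^2-y_i^2)\Big].
\]
With $X=x_i^2$ and $Y=y_i^2$, the bracket equals
\[
\sum_{k\ge2}\frac{X^k-Y^k-kY^{k-1}(X-Y)}{2k(2k-1)}.
\]
The numerator is $(X-Y)^2\sum_{j=0}^{k-2}(j+1)Y^jX^{k-2-j}\ge(k-1)Y^{k-2}(X-Y)^2$. Also $\frac{k-1}{2k(2k-1)}\ge\frac1{12(2k-3)}$ for $k\ge2$. Therefore
\begin{equation}\label{eq:growth}
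\Gamma\ge\mathcal E+\frac1{12}\sum_ig(y_i)(x_i^2-y_i^2)^2,
\end{equation}
which proves (ii).

For (iii), let $u=x-y$. Since $u_iy_j-u_jy_i=x_iy_j-x_jy_i$, we have
\[
u_i^2y_j^2+u_j^2y_i^2\le(x_iy_j-x_jy_i)^2+y_iy_j(u_i^2+u_j^2).
\]
Multiplying by $J_{ij}/2$ and summing gives $\sum_i\kappa_iu_i^2\le2\mathcal E+\sum_ib_iy_i^2u_i^2$. Finally, $b_iy_i^2u_i^2\le g(y_i)(x_i^2-y_i^2)^2$, so \eqref{eq:growth} completes the proof.
\end{proof}

A first consequence is that the magnetization is H\"older continuous in the field, with the Curie--Weiss exponent.

\begin{lemma}\label{lem:holder}
Consider a ferromagnet, and let $t<t'$ with $h_i+t>0$ for all $i$. Then $\|m^{t'}-m^t\|_1\le(12(t'-t))^{1/3}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:stable}(ii) to $\Psi=n\Phi_t$, noting that $g\ge1$ and that $|x^2-y^2|\ge(x-y)^2$ for $x,y\ge0$. Using also $\Phi_{t'}(m^{t'})\ge\Phi_{t'}(m^t)$, we get
\[
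\tfrac1{12}\|m^{t'}-m^t\|_1^4\le\Phi_t(m^t)-\Phi_t(m^{t'})\le(t'-t)\|m^{t'}-m^t\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(b)]
For $r\ge2$ and independent uniform vertices $v_1,\dots,v_r$, let $\Psi_r$ be the function in Lemma~\ref{lem:stable} with $J_{kl}=A_{v_kv_l}/(r-1)$ and fields $h_{v_k}+t$. Let $e_r:=\frac1r\E\max\Psi_r$, and let $R_r$ be the hindsight gain of this sample at $t$. The function $\Psi_r/r$ differs from the sampled objective $\Phi_t^Q$ by at most $\beta/(2r)$, and $\frac1r\E\Psi_r(m^t)=\phi(t)$. Hence
\begin{equation}\label{eq:er}
|e_r-\phi(t)-\E R_r|\le\beta/r.
\end{equation}
By part (a), $e_r\to\phi(t)$. We will show that
\begin{equation}\label{eq:loo}
e_{r-1}-e_r\le\frac{75\beta}{r(r-1)}\qquad(r\ge3).
\end{equation}
Summing over $r>q$ then gives $e_q-\phi(t)\le75\beta/q$, and \eqref{eq:er} gives the theorem.

Write $\Psi=\Psi_r$, and let $y$ be a maximizer. Let $\Psi^{(k)}$ be the function $\Psi_{r-1}$ formed from the sample with $v_k$ deleted. Counting terms gives $\sum_k\Psi^{(k)}=(r-1)\Psi$, so
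\[
e_{r-1}-e_r=\frac1{r(r-1)}\,\E\sum_kG_k,\qquad G_k:=\max\Psi^{(k)}-\Psi^{(k)}(y).
\]
Fix $k$. Take a maximizer $x$ of $\Psi^{(k)}$, which is positive, and extend it by setting $x_k:=y_k$. Let $\tau:=1/(r-2)$ and $\Gamma:=\Psi(y)-\Psi(x)$. The couplings of $\Psi^{(k)}$ are $(1+\tau)J_{ij}$, and $J_{kk}=0$, so
\[
G_k=-\Gamma+\tau\big(U(x)-U(y)\big)-(1+\tau)\sum_iJ_{ik}y_k(x_i-y_i).
\]
Since $b_i\le\min\{g(y_i),2\beta\}$, parts (i) and (ii) of Lemma~\ref{lem:stable} and Cauchy--Schwarz give $U(x)-U(y)\le\sqrt{6\beta r\Gamma}$. Part (iii) and Cauchy--Schwarz give
\[
\Big|\sum_iJ_{ik}y_k(x_i-y_i)\Big|\le\sqrt{12S_k\Gamma},\qquad S_k:=\sum_{i:\,\kappa_i>0}\frac{J_{ik}^2y_k^2}{\kappa_i},
\]
where we used that $J_{ik}=0$ whenever $\kappa_i=0$. Therefore
\[
G_k\le-\Gamma+\sqrt\Gamma\big(\tau\sqrt{6\beta r}+2\sqrt{12S_k}\big)\le3\beta r\tau^2+24S_k.
\]
By the definition of $\kappa_i$, we have $\sum_kS_k\le r\max_{i,k}J_{ik}\le2\beta$. Since $r\tau\le3$, we conclude that $\sum_kG_k\le27\beta+48\beta$, which proves \eqref{eq:loo}.
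\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

It suffices to produce a $(5\eps,\nu)$-estimate and then rescale $\eps$. Take $n$ large enough that $\delta_n\le\eps\nu/2$. By \eqref{eq:convex1},
\begin{equation}\label{eq:window}
\av{m^t}\text{ is an $(\eps,\nu)$-estimate whenever }|t|\le\nu/2.
\end{equation}
Since $q\ge C\eps^{-2}$, for each fixed $t$ we have $|\av{m^t}_Q-\av{m^t}|\le\eps$ with probability at least $0.99$. We use this for two values of $t$ in each part.

\begin{proof}[Proof of part (a)]
Let $s:=\nu/2$ and output $\av{x^0}_Q$. By Theorem~\ref{thm:gain}(a) and Markov's inequality, both $R(s)$ and $R(-s)$ are at most $\eps s$ with probability at least $0.98$. Now apply \eqref{eq:convex2} and \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of part (b)]
Again let $s:=\nu/2$ and output $\av{x^0}_Q$. Write $m:=m^s$, $u:=(x^0-m)_+$ and $\rho:=\av{u}_Q$. We will show that $\rho\le\eps$ with probability at least $0.97$, so that $\av{x^0}_Q\le\av{m^s}_Q+\eps$. Reversing all spins and fields preserves $\Fer_\beta$, and gives $\av{x^0}_Q\ge\av{m^{-s}}_Q-\eps$ with the same probability. The result then follows from \eqref{eq:window}.

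Apply Lemma~\ref{lem:transfer} with $p:=2+2\log\Lambda$, and let $\xi=T_Qm-Tm$. By \eqref{eq:noise} and Markov's inequality, there is an absolute constant $C_1$ such that, with probability at least $0.97$,
\[
\Delta\le C_1/\sqrt q\le\eps,\qquad\|\xi\|_{2,Q}\le C_1\beta/\sqrt q\le\beta\eps,\qquad\|\xi\|_{p,Q}\le C_1\beta\sqrt{p/q}.
\]
Assume these bounds, and suppose for contradiction that $\rho>\eps$.

Since $A$ has nonnegative entries, $\Phi_0^Q$ is supermodular. Writing $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, we get
\[
\Phi_0^Q(m\vee x^0)-\Phi_0^Q(m)\ge\Phi_0^Q(x^0)-\Phi_0^Q(m\wedge x^0)\ge0.
\]
As $m\vee x^0=m+u$, this says that
\begin{equation}\label{eq:charge}
\Phi_s^Q(m+u)-\Phi_s^Q(m)\ge s\rho.
\end{equation}

Next we show that $u$, and the vector $w$ given by Lemma~\ref{lem:transfer}, are spread out. Let $d:=(2\av{D(u)}_Q)^{1/2}$, so that $\|u\|_{2,Q}\le d$ and $\|w\|_2\le d$. By \eqref{eq:expand} and \eqref{eq:charge}, we have $d^2\le\beta\rho^2+2d\beta\rho$, and hence $d\le3\beta\rho$. The coordinates of $u$ and $w$ are also at most $2\le2\rho/\eps$. Thus
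\[
\|u\|_{2,Q},\ \|w\|_2\le3\Lambda\rho,\qquad\|u\|_{1,Q},\ \|w\|_1\le\rho+\Delta\le2\rho.
\]
By the interpolation inequality $\|\cdot\|_{p'}\le\|\cdot\|_1^{1-2/p}\|\cdot\|_2^{2/p}$, both $\|u\|_{p',Q}$ and $\|w\|_{p'}$ are at most $3\Lambda^{2/p}\rho\le9\rho$. Now \eqref{eq:charge}, \eqref{eq:compare} and H\"older's inequality give
\[
s\rho\le9\rho\big(\|\xi\|_{p,Q}+\tfrac12\beta\sqrt p\,\Delta\big)\le14C_1\rho\beta\sqrt{p/q}.
\]
This is false once $q\ge C\beta^2\nu^{-2}\log(2\Lambda)$.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $s:=\max\{\nu,\eps^3\}/6$ and output $\av{x^{2s}}_Q$. Since $q\ge C\beta/(\eps s)$, Theorem~\ref{thm:gain}(b) shows that $R(s),R(3s)\le\eps s$ with probability at least $0.98$. By \eqref{eq:convex2}, with probability at least $0.96$,
\[
\av{m^s}-2\eps\le\av{x^{2s}}_Q\le\av{m^{3s}}+2\eps.
\]
If $\nu\ge\eps^3$, then $3s=\nu/2$ and we are done by \eqref{eq:window}. Otherwise $s$, $3s$ and $\nu/2$ all lie in $(0,\eps^3/2]$. By Lemma~\ref{lem:holder}, both $\av{m^s}$ and $\av{m^{3s}}$ are then within $2\eps$ of $\av{m^{\nu/2}}$, and \eqref{eq:window} applies again.
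\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In this section, implied constants may depend on $\beta_0$, and $\eps$ is sufficiently small in terms of $\beta_0$.

\subsection{Reduction to hypothesis testing}

Fix a finite set of \emph{types}, with a field for each type and an interaction for each unordered pair of types (possibly equal). Given a distribution $\pi$ on types, we obtain a random $n$-vertex model by drawing the types of the vertices independently from $\pi$. Define $\Phi^\pi_t$ like $\Phi_t$, with one coordinate for each type and all averages taken under $\pi$. Let $\mu^-(\pi)$ be the largest $\pi$-mean of a maximizer of $\Phi^\pi_{-2\nu}$, and let $\mu^+(\pi)$ be the smallest $\pi$-mean of a maximizer of $\Phi^\pi_{2\nu}$.

\begin{lemma}\label{lem:test}
Suppose that all models built from the types lie in a class $\mathcal C$, and let $q=q(\mathcal C;\eps,\nu)$. Let $\pi_0,\pi_1$ be random distributions on types, each with finitely many possible values. Suppose that, for some $\mu\in\R$, each of the events $\mu^+(\pi_0)<\mu-\eps$ and $\mu^-(\pi_1)>\mu+\eps$ has probability at least $0.99$. Then the mixtures $\Pi_j:=\E[\pi_j^{\otimes q}]$ satisfy
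\[
\mathrm{TV}(\Pi_0,\Pi_1)\ge\tfrac14\qquad\text{and}\qquad\chi^2(\Pi_1\|\Pi_0)\ge\tfrac14.
\]
In particular, if $\pi_0,\pi_1$ are deterministic, then $q\ge1/(5\chi^2(\pi_1\|\pi_0))$.
\end{lemma}
\begin{proof}
Fix $\pi$. Filling in the diagonal of $A$ according to the types changes $\Phi_t$ by $O(\beta/n)$. After this change, averaging $x$ within each type does not decrease $\Phi_t$, because $I$ is convex. So Lemma~\ref{lem:mf} and the law of large numbers give $f(t)\to\max\Phi_t^\pi$ in probability as $n\to\infty$. With probability $1-o(1)$ we therefore have
\[
M(-\nu)\ge\frac{f(-\nu)-f(-2\nu)}\nu\ge\mu^-(\pi)-o(1),
\]
and similarly $M(\nu)\le\mu^+(\pi)+o(1)$. Thus the output of a correct algorithm exceeds $\mu$ with probability at least $0.66-o(1)$ under $\pi_1$, and at most $0.34+o(1)$ under $\pi_0$.

Given $\pi$, each newly inspected vertex has an independent type with law $\pi$, however it was chosen. The algorithm can therefore be simulated from one draw of $\Pi_j$, which proves the bound on total variation. The remaining claims follow from $\chi^2\ge4\,\mathrm{TV}^2$ and $1+\chi^2(\pi_1^{\otimes q}\|\pi_0^{\otimes q})=(1+\chi^2(\pi_1\|\pi_0))^q$.
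\end{proof}

We also need some facts about the Curie--Weiss objective $\frac b2x^2+yx-I(x)$, where $b\ge0$. For $y>0$, its maximizer $\cw(b,y)$ is the unique positive solution of $g(x)-y/x=b$. Negating $y$ negates the maximizer. Let $\cw(b):=0$ for $b\le1$, and let $\cw(b)$ be the positive solution of $g(x)=b$ for $b>1$. Then
\begin{equation}\label{eq:cw}
0\le\cw(b,y)-\cw(b)\le(3y)^{1/3},\qquad\sqrt{1-1/b}\le\cw(b)\le\sqrt{3(b-1)}\quad(b\ge1).
\end{equation}
For the first statement, put $x=\cw(b,y)$ and $x_0=\cw(b)$. Since $g(x)>b$, we have $x\ge x_0$, and $y\ge x(g(x)-g(x_0))\ge x(x^2-x_0^2)/3\ge(x-x_0)^3/3$. The second statement follows from $1+x^2/3\le g(x)\le1/(1-x^2)$.

\subsection{Two competing phases}\label{sec:mattis}

\begin{proof}[Proof of part (a)]
Let $c_0:=\max_x(x^2/2-I(x)/\beta_0)$, which is positive because $\beta_0>1$. Put $\kappa:=c_0\beta/8$ and $C_0:=8/c_0+2/\tanh(c_0/4)$. Since $\nu\le\beta\eps$ and $\eps$ is small, we have $\nu\le\kappa/8$. Fix $a\in[C_0\eps,1]$, and let $\delta:=3a\nu/\kappa\le3/8$.

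The types are pairs $(\sigma,\eta)\in\{\pm1\}^2$. Type $(\sigma,\eta)$ has field $\kappa\sigma\eta$, and its interaction with $(\sigma',\eta')$ is $\beta\sigma\sigma'$. Under both $\pi_0$ and $\pi_1$, the signs are independent and $\E\sigma=a$. We set $\E\eta=\delta$ under $\pi_1$ and $\E\eta=-\delta$ under $\pi_0$.

Consider $\pi_1$ at $t=-2\nu$. Write $\ell:=\log\cosh$. The identities $\frac\beta2y^2=\max_z(zy-\frac{z^2}{2\beta})$ and $\ell(y)=\max_x(xy-I(x))$ give
\[
\max\Phi_t^{\pi_1}=\max_{z\in\R}G(z),\qquad G(z):=-\frac{z^2}{2\beta}+\E\,\ell(z+\kappa\eta-2\nu\sigma).
\]
Moreover, each maximizer $z$ of $G$ yields the maximizer $x=\sigma\tanh(z+\kappa\eta-2\nu\sigma)$ of $\Phi_t^{\pi_1}$.

We first determine the sign of $z$. For $z>0$, the function $W(y):=\ell(z+y)-\ell(z-y)$ is odd, and it is positive and concave on $(0,\infty)$. Put $W_\pm:=W(\kappa\pm2\nu)$. Since $W(y)/y$ is nonincreasing for $y>0$, we have $W_+-W_-\le(2\nu/\kappa)(W_++W_-)$. Hence
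\[
G(z)-G(-z)=\E\,W(\kappa\eta-2\nu\sigma)=\frac\delta2(W_++W_-)-\frac a2(W_+-W_-)>0.
\]
So every maximizer $z$ is nonnegative.

Next, $G$ is uniformly within $2\kappa$ of $G_0(z):=\ell(z)-z^2/(2\beta)$, and
\[
\max G_0=\max_x\big(\beta x^2/2-I(x)\big)\ge c_0\beta=8\kappa.
\]
Thus a maximizer $z$ of $G$ satisfies $z\ge G_0(z)\ge4\kappa$. By independence, the mean value theorem and the inequality $\sech^2y\le\tanh(y)/y$,
\[
\mu^-(\pi_1)\ge a\tanh(2\kappa)-2\nu\sech^2(2\kappa)\ge(a-8\eps/c_0)\tanh(c_0/4)\ge2\eps.
\]
Reversing all spins and fields shows that $\mu^+(\pi_0)\le-2\eps$. Finally, $\chi^2(\pi_1\|\pi_0)=4\delta^2/(1-\delta^2)\le5\delta^2$. Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:mattis}
q=\Omega\big(\beta^2a^{-2}\nu^{-2}\big),
\end{equation}
and taking $a=C_0\eps$ completes the proof.
\end{proof}

\subsection{A jump hidden among many cliques}

\begin{proof}[Proof of part (b)]
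With $a=1$, only the types with $\sigma=1$ are needed in Section~\ref{sec:mattis}, and the model is ferromagnetic. So \eqref{eq:mattis} proves part (b) for $\beta\le4$. Assume now that $\beta>4$, and let
\[
K:=\big\lfloor\min\{\sqrt\beta/2,\;1/(8\eps)\}\big\rfloor\ge\max\{1,\sqrt\Lambda/16\},\qquad\delta:=6\nu/\beta\le1/4.
\]
There are $K$ \emph{clique types} $k\in[K]$, each with mass $1/(2K)$, field $-\beta/4$, and interaction $\beta$ with itself. The remaining mass $1/2$ is on \emph{frozen types} $\omega\in\{0,1\}^K$, which have a large field $H$. The interaction between $\omega$ and $k$ is $\beta\omega_k$, and all other interactions vanish. Under $\pi_0$, the bits of a frozen type are independent with mean $\frac12-\delta$. The distribution $\pi^{(k)}$ is the same except that bit $k$ has mean $\frac12+\delta$. We take $\pi_1:=\pi^{(k)}$ for a uniformly random $k$.

At any maximizer, the frozen coordinates are $1-o(1)$ as $H\to\infty$. Given these coordinates, coordinate $k$ maximizes a Curie--Weiss objective with $b=\beta/(2K)\ge2K$ and
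\[
y=\frac\beta2\Big(\frac12\pm\delta\Big)-\frac\beta4+t+o(1)=\pm3\nu+t+o(1).
\]
The sign is $+$ exactly when the distribution is $\pi^{(k)}$. For $|t|=2\nu$ and large $H$, coordinate $k$ has this same sign, and by \eqref{eq:cw} its absolute value is at least $1-1/(2K)$. Hence
\[
\mu^+(\pi_0)\le\frac1{4K},\qquad\mu^-(\pi^{(k)})\ge\frac12-o(1)+\frac1{2K}\Big(\frac12-(K-1)\Big)=\frac3{4K}-o(1).
\]
Since $1/(2K)\ge4\eps$, Lemma~\ref{lem:test} applies when $H$ is large.

The likelihood ratios $L_k:=d\pi^{(k)}/d\pi_0$ satisfy $\E_{\pi_0}[L_kL_{k'}]=1$ for $k\ne k'$, and $\E_{\pi_0}[L_k^2]=1+2\delta^2/(\frac14-\delta^2)\le1+11\delta^2$. Therefore
\[
\frac14\le\chi^2(\Pi_1\|\Pi_0)\le\frac{(1+11\delta^2)^q-1}K.
\]
This gives $q\ge\log(1+K/4)/(11\delta^2)=\Omega(\beta^2\nu^{-2}\log(2\Lambda))$.
\end{proof}

\subsection{Nearly critical cliques}

In the last two constructions every vertex has field $3\nu$, and the interaction graph is a disjoint union of cliques and isolated vertices.

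\begin{proof}[Proof of part (c)]
The classes grow with $\beta$, so we may assume $\beta=\beta_0$. Fix $\alpha\in(0,1/4)$ with $g(3\alpha)\le(1+\beta)/2$, and set
\[
z_0:=\alpha\big(\eps+\sqrt{\nu/\eps}\big),\qquad z_1:=z_0+16\beta\eps,\qquad b_0:=g(z_0)-\frac{5\nu}{z_0},\qquad b_1:=g(z_1).
\]
We have $5\nu/z_0\le5\sqrt{\eps\nu}/\alpha$. For small $\eps$, it follows that $z_1\le3\alpha$ and $1/2\le b_0\le b_1\le(1+\beta)/2$. Since $g'(x)=O(x)$ on $[0,3/4]$, we also have $b_1-b_0=O(\eps^2+\sqrt{\eps\nu})$.

There are two types: a clique type, which has interaction $\beta$ with itself, and an isolated type. Under $\pi_j$ the clique type has mass $p_j:=b_j/\beta$. By construction, $\cw(b_0,5\nu)=z_0$ and $\cw(b_1,\nu)\ge z_1$. Hence
\[
\mu^-(\pi_1)-\mu^+(\pi_0)\ge p_1z_1-(p_0z_0+5\nu)\ge8\eps-5\nu\ge3\eps.
\]
As $p_0$ is bounded away from $0$ and $1$, we have $\chi^2(\pi_1\|\pi_0)=O(\eps^4+\eps\nu)$. Lemma~\ref{lem:test} completes the proof.
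\end{proof}

\begin{proof}[Proof of part (d)]
By part (c), we may assume that $\beta$ exceeds a large absolute constant. Let
\[
K:=\lfloor\beta/2\rfloor,\qquad L:=\lceil\log_2(8\beta)\rceil,\qquad w:=(100L\eps)^2\le1.
\]
Given $\theta\in[-w,w]^K$, define $\pi_\theta$ as follows. For each $k\in[K]$ there is a pair of types: a clique type of mass $(1+\theta_k)/\beta$, which has interaction $\beta$ with itself, and an isolated type of mass $(1-\theta_k)/\beta$. One more isolated type carries the remaining mass. Put $S(y):=(1+y)\cw(1+y)$. By \eqref{eq:cw} and $\nu\le\eps^3$,
\begin{equation}\label{eq:sumS}
\Big|\mu^\pm(\pi_\theta)-\frac1\beta\sum_kS(\theta_k)\Big|\le(15\nu)^{1/3}\le3\eps.
\end{equation}
The function $S$ is continuous, vanishes on $[-1,0]$, and satisfies $\sqrt y\le S(y)\le4\sqrt y$ on $[0,1]$.

Let $P$ be the best uniform approximation to $S$ on $[-w,w]$ by a polynomial of degree at most $L$, and let $E$ be its error. Then $|P|\le E$ on $[-w,0]$. The extremal growth property of the Chebyshev polynomial $\mathrm T_L$ gives
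\[
|P(w/L^2)|\le\mathrm T_L(1+2/L^2)\,E\le\cosh(2)\,E\le4E.
\]
Hence $5E\ge S(w/L^2)\ge100\eps$.

By the alternation theorem, $S-P$ takes the values $\pm E$ alternately at some $L+2$ points. The divided difference on these points has coefficients of alternating sign, and it annihilates polynomials of degree at most $L$. Normalizing its positive and negative parts gives finitely supported probability measures $\lambda_0,\lambda_1$ on $[-w,w]$ whose first $L$ moments agree, and such that
\[
\int S\,d\lambda_1-\int S\,d\lambda_0=2E\ge40\eps.
\]

Let $\pi_j:=\pi_\theta$ with $\theta\sim\lambda_j^{\otimes K}$. The two expectations of $\frac1\beta\sum_kS(\theta_k)$ differ by at least $40\eps K/\beta\ge12\eps$. In each case the standard deviation is at most $4\sqrt{w/\beta}$, which is at most $\eps/10$ for large $\beta$. By Chebyshev's inequality and \eqref{eq:sumS}, the hypothesis of Lemma~\ref{lem:test} holds with $\mu$ the midpoint of the two expectations.

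It remains to bound the total variation. Condition on which pair, if any, contains each of the $q$ sampled types. This information has the same law under $\Pi_0$ and $\Pi_1$, and given it, different pairs are independent. If $N$ samples fall in a given pair, record them as signs $\sigma\in\{\pm1\}^N$, with $+1$ for the clique type. The density of $\sigma$ with respect to the uniform measure is
\[
\int\prod_{i\le N}(1+y\sigma_i)\,d\lambda_j(y)=\sum_{B\subseteq[N]}\Big(\int y^{|B|}\,d\lambda_j(y)\Big)\prod_{i\in B}\sigma_i.
\]
By Cauchy--Schwarz and Parseval's identity, the two laws of $\sigma$ are within total variation $\big(\sum_{l>L}\binom Nlw^{2l}\big)^{1/2}$. Moreover, $\E\binom Nl=\binom ql(2/\beta)^l\le(2eq/(\beta L))^l$ for $l>L$. If $q\le\beta L/(8ew^2)$, then summing over the pairs and using Jensen's inequality gives
\[
\mathrm{TV}(\Pi_0,\Pi_1)\le K\Big(\sum_{l>L}4^{-l}\Big)^{1/2}\le K2^{-L}<\frac14.
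\]
This contradicts Lemma~\ref{lem:test}. Hence $q>\beta L/(8ew^2)=\Omega(\beta\eps^{-4}L^{-3})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\beta>1$, combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. Since $\nu\le\eps$, the term $\eps^{-2}$ is dominated in each upper bound.

Now let $\beta<1$. By \eqref{eq:stationary}, and since $\tanh$ is $1$-Lipschitz,
\[
\|x^0-m^0\|_{1,Q}\le\beta\|x^0-m^0\|_{1,Q}+\|T_Qm^0-Tm^0\|_{1,Q}.
\]
So \eqref{eq:noise} gives $\E|\av{x^0}_Q-\av{m^0}|\le C/((1-\beta)\sqrt q)$, and the upper bound follows from \eqref{eq:convex1}. For the lower bound, take two isolated types with fields $0$ and $1$. Give the second type mass $\frac12$ under $\pi_0$ and $\frac12+10\eps$ under $\pi_1$. Then $\mu^-(\pi_1)-\mu^+(\pi_0)\ge10\eps\tanh1-4\nu>2\eps$ and $\chi^2(\pi_1\|\pi_0)=O(\eps^2)$, so Lemma~\ref{lem:test} applies.
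\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $\nu:=\min\{h_0/4,\eps^3\}$. By \eqref{eq:convex1} and Lemma~\ref{lem:holder}, for large $n$,
\[
M(\nu)-M(-\nu)\le\av{m^{2\nu}-m^{-2\nu}}+2\delta_n/\nu\le(48\nu)^{1/3}+\eps\le5\eps.
\]
So every $(\eps,\nu)$-estimate is within $6\eps$ of $M(0)$. The upper bound follows from Theorem~\ref{thm:upper}(c) after rescaling $\eps$. For the lower bound, an $\eps$-approximation to $M(0)$ is an $(\eps,\nu)$-estimate for every $\nu$, and the models in the proof of Theorem~\ref{thm:lower}(d) have all fields equal to $3\nu>0$.
\end{proof}

\appendix
\section{Appendix: The mean-field bound with external fields}\label{app:mf}

\begin{proof}[Proof of Lemma~\ref{lem:mf}]
We follow \cite{JKR}. The Gibbs variational principle states that
\[
nf(t)=\max\Big\{\E\Big[\frac1{2n}X^TAX+\sum_i(h_i+t)X_i\Big]+H(X)-n\log2\Big\},
\]
where $H$ is the entropy and the maximum is over all laws of $X\in\{\pm1\}^n$. It is attained at $P_t$. Restricting to product laws gives $f(t)\ge\phi(t)$.

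For the other direction, let $X\sim P_t$ and $k\in[n]$. The correlation rounding lemma (\cite{RT}; see \cite[Section 3.2]{JKR} for this form) provides a set $S$ with $|S|\le k$ such that the mutual information of $X_i$ and $X_j$ given $X_S$, averaged over pairs $i\ne j$, is at most $4\log2/k$. By Pinsker's inequality, the average of $\E|\mathrm{Cov}(X_i,X_j\mid X_S)|$ is at most $\sqrt{8\log2/k}$.

Put $x:=\E[X\mid X_S]$. Then $H(X)\le k\log2+\sum_i(\log2-\E I(x_i))$, and the field term has the same expectation for $x$ as for $X$. Hence
\[
f(t)\le\E\,\Phi_t(x)+\frac\beta2\sqrt{\frac{8\log2}k}+\frac{k\log2}n.
\]
Taking $k=\lceil n^{2/3}\rceil$ gives $f(t)\le\phi(t)+\delta_n$.
\end{proof}

\end{document}
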